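# Sequential Shortest Path Interdiction with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

We consider the sequential interdiction model of Borrero, Prokopyev and Sauré. An *interdictor* blocks up to $k$ arcs per period in a partially known network with $n$ nodes and $m$ arcs, and learns from the shortest paths taken by an *evader*. Their greedy policies become optimal within $m$ periods, and hence have *regret* at most $mz^*$, where $z^*$ is the optimal value under full information. For every fixed $k$ and $\delta\in(0,1]$, we give a randomized policy whose expected regret is $O(n\log^{2k+3}n)\,z^*$ on every network. On every run, the policy has *time-stability* at most $(1+\delta)m$ and certifies optimality. The regret bound is optimal up to logarithmic factors. In contrast, for $k\ge2$ every greedy policy can incur regret $\Omega(n^2)z^*$. We also show that, for $k\ge2$, no policy has worst-case expected time-stability below $(1/2-o(1))m$.

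*Key words:* Network interdiction, shortest path, $k$-most vital arcs, learning, minimax regret

## 1. Introduction

In shortest path interdiction, one removes a limited number of arcs so as to make travel between two nodes as costly as possible; see Fulkerson and Harding (1977), Ball et al. (1989) and Israeli and Wood (2002). Borrero et al. (2016) introduced a repeated version in which the network is initially unknown and is revealed by the evader's movements. Their main result concerns the class $\Lambda$ of greedy and pessimistic policies, which block a set of $k$-most vital arcs of the observed network. They prove that $\Lambda$ is *efficient* for both regret and time-stability: it converges, is homogeneous, and is not dominated. Convergence takes at most $m$ periods, which bounds the regret by $mz^*$.

Borrero et al. (2019) extend these policies to general max–min problems and prove a weak form of optimality for time-stability. Later work treats strategic evaders (Ketkov and Prokopyev 2020), limited feedback (Yang et al. 2021) and asymmetric objectives (Borrero et al. 2022). Horizon-independent regret bounds are also known in online inverse optimization (e.g., Gollapudi et al. 2021), but there the learner predicts a choice from a given feasible set and does not select that set. To our knowledge, $O(m)z^*$ remains the best general regret bound for the original model.

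Efficiency does not say how far a policy is from the best attainable performance. We answer this question for every fixed budget, and our contribution has two parts.

First, we give a policy with expected regret $O(n\log^{2k+3}n)z^*$, for arbitrary nonnegative costs and arbitrary initial information (Theorem 1). On dense networks this improves the previous bound by a factor of almost $n$. The policy retains the optimality certificate of $\Lambda$ and, up to a factor $1+\delta$, its time-stability bound.

Second, we prove lower bounds. Every policy has worst-case expected regret $\Omega(n)z^*$. For $k\ge2$, the policies in $\Lambda$ have worst-case regret $\Theta(n^2)z^*$ however they break ties, although their time-stability is asymptotically the best possible among deterministic policies.

Unlike the policies of Borrero et al. (2016), ours is randomized. The evader still sees each action before moving, so randomness serves only to choose what is learned.

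The analysis rests on an inequality for shortest paths under arc removals (Lemma 1). Its closest relatives that we know are the sparse subgraphs of Baswana et al. (2018), which preserve reachability under $k$ failures, and of Baswana et al. (2020), which approximately preserve distances under one failure. We apply it through a leave-one-out argument, as in Haussler et al. (1994), and through repeated sampling in the spirit of Clarkson (1995). Our dense examples borrow from Bodwin et al. (2017) the idea of using two removals to select one arc of a bipartite graph.

Section 2 states the model, Section 3 analyzes the policy, Section 4 gives the lower bounds, and Section 5 concludes. Two proofs are deferred to the appendices.

**Notation.** Let $G=(N,A,C)$ be a directed network with $A\subseteq N\times N$, nonnegative costs $C$, $n=|N|$ and $m=|A|$. Paths are simple, whereas walks may repeat nodes. The cost of a walk $P$ is $\ell(P)$. For any set $I$, let $z(I)$ be the least cost of a $1$–$n$ path in $G$ that avoids $I$, and let $z^*=z^*(G):=\max_{|I|\le k}z(I)$. A minimum over an empty set is $+\infty$, and $x^+:=\max\{x,0\}$. Throughout,

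$$h:=\lceil\log_2 2n\rceil,\qquad \beta_k:=(k+1)!\,(8h)^{2k},\qquad B:=n\beta_k .$$

## 2. Problem Formulation

The interdictor initially knows $N$ and a possibly empty set of arcs $A_0\subseteq A$. For each arc of $A_0$ it knows either the cost or a bounded interval containing the cost. Each period $t=0,1,\dots$ has two steps:

1. The interdictor blocks, for this period only, a set $I_t\subseteq A_t$ with $|I_t|\le k$.
2. The evader uses a $1$–$n$ path $P_t$ that avoids $I_t$, and $A_{t+1}:=A_t\cup P_t$.

We make the following assumptions.

**A1.** The arcs of $P_t$ and their costs are revealed to the interdictor.

**A2.** The evader sees $I_t$ and chooses a shortest available path.

**A3.** Ties are broken by a fixed deterministic rule. A path selected from a collection is also selected from every subcollection containing it.

**A4.** $I_0=\emptyset$, $k\ge1$ and $z^*<\infty$. In particular, $k<n$.

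Assumptions A1–A3 are those of Borrero et al. (2016). Finiteness of $z^*$ is needed for the regret of period $0$ to be finite. We allow empty actions in later periods for convenience. Their response is the known path $P_0$, so they could be simulated without spending a period.

Write $P(I)$ for the evader's response to the removal of $I\cap A$. By A3,

$$I'\subseteq I\ \text{ and }\ P(I')\cap I=\emptyset\quad\Longrightarrow\quad P(I)=P(I').\tag{1}$$

A deterministic policy chooses $I_t$ from the initial information and the history. A randomized policy is a distribution over deterministic ones, and the network is fixed before the random choices are made. The *regret* and *time-stability* of a policy $\pi$ are

$$R^\pi:=\sum_{t\ge0}\bigl(z^*-z(I_t)\bigr),\qquad \tau^\pi:=\min\{t: z(I_s)=z^*\text{ for all }s\ge t\}.$$

Upper bounds on these quantities hold for every finite horizon as well. Since regret scales with the costs, we measure it in units of $z^*$.

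Let the *prediction* $\hat z_t(I)$ be the least cost of a $1$–$n$ path in $A_t\setminus I$, with uncertain costs set to their upper bounds. It is at least $z(I)$, is nonincreasing in $t$, and depends on $I$ only through $I\cap A_t$. For $t\ge1$ the interdictor therefore knows the bounds

$$L_t:=\max_{s<t}z(I_s)\ \le\ z^*\ \le\ U_t:=\max_{|I|\le k}\hat z_t(I).$$

Call period $t$ *informative* if $P_t$ contains an arc that lies on no earlier path. At most $m$ periods are informative, and

$$z(I_t)=\hat z_t(I_t)\quad\text{whenever period $t$ is uninformative.}\tag{2}$$

A *greedy step* blocks a set attaining $U_t$. If the observed cost equals $U_t$, the action is certified to be optimal and the interdictor *commits* to it, that is, repeats it forever. By (2), a greedy step that does not lead to commitment is informative. The class $\Lambda$ consists of the policies that take greedy steps from period $1$ until they commit. Thus $\tau^\lambda\le m$ and $R^\lambda\le mz^*$ for $\lambda\in\Lambda$.

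## 3. Near-Optimal Interdiction Policies

Section 3.1 shows that the responses to $M$ random actions predict the value of another such action with average error at most $Bz^*/M$, once predictions are truncated at $z^*$. This holds however many arcs remain unseen. Section 3.2 turns this estimate into a policy.

### 3.1. Predictive Value of Observed Paths

We first bound the total benefit that the arcs entering one node can provide.

**DEFINITION 1.** Let $o\ne v$ be nodes of a network on $N$ with nonnegative costs. Consider a family whose members $a$ each consist of an $o$–$v$ path $Q_a$ with last arc $e_a$, a set $F_a$ of at most $k$ elements disjoint from $Q_a$, and a *gap* $g_a>0$. The family is *$k$-separated* if:

- the arcs $e_a$ are distinct; and
- for each $a$, every $o$–$v$ walk in $\bigcup_bQ_b$ that avoids $F_a\cup\{e_a\}$ costs at least $\ell(Q_a)+g_a$.

**LEMMA 1.** *If a $k$-separated family satisfies $\ell(Q_a)+g_a\le D$ for all $a$, where $D>0$, then $\sum_ag_a\le\beta_kD$.*

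*Proof.* See Appendix A. ∎

**REMARK 1.** The number of members cannot be bounded in terms of $k$ alone. Take a zero-cost path $x_0,\dots,x_p$ with $o=x_0$, and arcs $e_a=(x_a,v)$ of cost $p-a$. The sets $F_a=\{(x_a,x_{a+1})\}$ for $a<p$ and $F_p=\emptyset$ give a $1$-separated family of $p+1$ members with unit gaps. Here $\sum_a g_a=D=p+1$. ∎

**PROPOSITION 1.** *Let $I^1,\dots,I^M$ be sets of size at most $k$. Let $H^l:=\bigcup_{l'\ne l}P(I^{l'})$, and let $z^l$ be the least cost of a $1$–$n$ path in $H^l\setminus I^l$. Then, for every $D\ge0$,*

$$\sum_{l=1}^M\bigl(\min\{D,z^l\}-z(I^l)\bigr)^+\le BD.$$

*Proof.* Only indices with $z(I^l)<D$ contribute. Fix one, and call an arc of $P(I^l)$ *private* if it is not in $H^l$. Starting from $H^l\setminus I^l$, add the private arcs in the order of the path. The $1$–$n$ distance, truncated at $D$, falls from $\min\{D,z^l\}$ to $z(I^l)$.

Consider the addition of $(u,v)$. Let $d$ denote distance from node $1$ just before this addition, and let $Q_{l,v}$ be the part of $P(I^l)$ from $1$ to $v$. Set

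$$g_{l,v}:=\min\{D,d(v)\}-\ell(Q_{l,v}).$$

The path $Q_{l,v}$ is a shortest $1$–$v$ path avoiding $I^l$ in $G$, and its cost is below $D$. Hence $g_{l,v}\ge0$.

If the addition lowers the truncated distance, then a new shortest path uses $(u,v)$. Let $c$ be the cost of its part after $v$. The new distance is at least $\ell(Q_{l,v})+c$, and the old truncated distance is at most $\min\{D,d(v)\}+c$. So the decrease is at most $g_{l,v}$, and the $l$-th term of the sum is at most $\sum_vg_{l,v}$.

Now fix $v$, and consider the triples $(Q_{l,v},I^l,g_{l,v})$ with $g_{l,v}>0$. Their last arcs are private and hence distinct. For each such $l$, the union of their paths lies in $H^l\cup Q_{l,v}$. A $1$–$v$ walk in this union that avoids $I^l$ and the last arc of $Q_{l,v}$ was therefore available before that arc was added, and costs at least $\ell(Q_{l,v})+g_{l,v}$. Thus the family is $k$-separated, and Lemma 1 gives $\sum_lg_{l,v}\le\beta_kD$. Summing over $v$ completes the proof. ∎

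**LEMMA 2.** *Let $M\ge1$, and let $I^1,\dots,I^M,I$ be independent and identically distributed sets of size at most $k$. Let $z'(I)$ be the least cost of a $1$–$n$ path in $\bigl(\bigcup_{l\le M}P(I^l)\bigr)\setminus I$. Then:*

1. $\mathbb E\bigl[\min\{z^*,z'(I)\}-z(I)\bigr]\le Bz^*/M$;
2. $\mathbb P\bigl(z'(I)>(1+\varepsilon)\max_{l\le M}z(I^l)\bigr)\le 3B/(\varepsilon M)$ *for $0<\varepsilon\le1$.*

*Proof.* Put $I^{M+1}:=I$ and apply Proposition 1 to all $M+1$ sets. Taking $D=z^*$ gives the first claim by symmetry.

For the second claim, call $l$ *bad* if $z^l>(1+\varepsilon)\max_{l'\ne l}z(I^{l'})$, and let $\zeta:=\max_{l\le M+1}z(I^l)$. All bad indices, with at most one exception, satisfy $z^l>(1+\varepsilon)\zeta$. Choose a finite $D>(1+\varepsilon)\zeta$ that exceeds none of their values $z^l$. Each of these indices contributes at least $D-\zeta\ge\varepsilon D/2$ to the sum in Proposition 1. Hence at most $1+2B/\varepsilon\le3B/\varepsilon$ indices are bad, and symmetry gives the claim. ∎

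### 3.2. A Sampling Policy

The policy samples among the actions that might still improve noticeably on the best observed cost. It holds the sampling distribution fixed over batches of periods, so that Lemma 2 applies.

Let $\Omega$ consist of $N\times N$ together with $kn^4$ dummy elements. A *candidate* is a $k$-element subset of $\Omega$. Every action extends to a candidate by adding dummies, and there are at most $(2n^5)^k\le e^{3.5kh}$ candidates. The dummies make it unlikely that a sampled candidate contains an arc of $G$ that is not yet known, and so cannot be blocked.

Fix $\delta\in(0,1]$ and put

$$q:=45kh^2/\delta,\qquad t_0:=\lceil(2q+2h+1)/\delta\rceil.$$

Let $\varepsilon_j:=2^{-j}$ for $-1\le j<2h$, and let $\varepsilon_{2h}:=0$. During stage $j$ of the algorithm, a candidate $I$ is *live* if

$$\hat z_t(I)>(1+\varepsilon_j)L_t,$$

and *dead* otherwise. Within a stage, the set of live candidates can only shrink. Let $X_t$ and $W_t$ count the informative and the uninformative periods before $t$.

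**Algorithm 1** The policy $\pi_\delta$

1. *Start.* Set $I_0=\emptyset$. Take greedy steps in periods $1,\dots,t_0-1$, stopping if one of them leads to commitment.
2. *Sampling.* For each *stage* $j=0,\dots,2h$, run *epochs* until no candidate is live. An epoch consists of *batches* $i=0,1,\dots$. At the start of batch $i$, record the current set $S_i$ of live candidates. Then make $2^i$ *probes*, each as follows:
   - If $W_t+1>\delta X_t$, go to Step 4.
   - Draw $I$ uniformly from $S_i$, using fresh randomness, and block $I_t=I\cap A_t$.
   - If $P_t\cap I\ne\emptyset$ (a *collision*), go to Step 4.
   - If at most $(1-\delta/4)|S_0|$ candidates are now live, end the epoch at once.
3. *Finish.* Commit to a past action of largest observed cost, and stop.
4. *Fallback.* Take greedy steps until commitment.

By (1), a probe without a collision reveals $P(I)$ and has regret $z^*-z(I)$.

**LEMMA 3.** *On every run:*

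1. *$\pi_\delta$ commits to a certified optimal action, and $\tau^{\pi_\delta}\le(1+\delta)m$;*
2. *there are at most $q$ epochs, and every batch $i$ that starts has $2^i\le2n^2$, so each epoch has at most $2h$ batches.*

*Proof.* Apart from a final greedy step that confirms optimality, all uninformative periods are probes. The first test in a probe keeps their number at most $\delta m$. Hence at most $(1+\delta)m$ periods precede the commitment or the confirming step. If Step 3 is reached, then $U_t\le L_t$, which certifies optimality. This proves the first claim.

Each completed epoch multiplies the number of live candidates by at most $1-\delta/4$. Hence a stage has at most $1+14kh/\delta\le15kh/\delta$ epochs, and there are at most $3h$ stages. Finally, batch $i$ is preceded by $2^i-1$ probes in its epoch, while the total number of probes is less than $2n^2\le2^{2h-1}$. ∎

**LEMMA 4.** *Step 4 is reached with probability at most $2/n^2$.*

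*Proof.* See Appendix B. ∎

We can now prove the main result.

**THEOREM 1.** *For every network and all initial information, $\pi_\delta$ always certifies an optimal action, always satisfies $\tau^{\pi_\delta}\le(1+\delta)m$, and has*

$$\mathbb E[R^{\pi_\delta}]\ \le\ 2700\,\delta^{-2}\,kh^3\,(k+1)!\,(8h)^{2k}\,n\,z^*.$$

*In particular, for fixed $k$ and $\delta$ the expected regret is $O(n\log^{2k+3}n)\,z^*$.*

*Proof.* By Lemma 3, only the regret bound remains. Step 1 contributes at most $t_0z^*$. A collision is informative, as is every suboptimal period of Step 4. By Lemma 4, these periods contribute at most $2mz^*/n^2\le2z^*$ in expectation.

For the remaining periods, imagine that all candidates of a batch are drawn when it starts, including any that end up unused. Define the *charge* of the batch as the sum of $z^*-z(I)$ over these draws. A batch that never starts has charge zero. The charges bound the regret of all probes without a collision. We show that, for each epoch number and each batch index, the expected charge is at most $28Bz^*$.

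This is clear for batch $0$. To treat batch $i+1$, condition on the history at the start of batch $i$. Let $j$ be the current stage and $M:=2^i$. Define $z'$ from the draws $I^1,\dots,I^M$ of batch $i$ as in Lemma 2. Let $\mathcal E$ be the event that batch $i+1$ of this epoch starts, say in period $t$. On $\mathcal E$, all $M$ probes were made without a collision and the epoch did not end. Therefore

$$\hat z_t\le z',\qquad L_t\ge\max_{l\le M}z(I^l),\qquad S_{i+1}\subseteq S_i,\qquad |S_{i+1}|>|S_i|/2.\tag{3}$$

Moreover, $L_t\ge(1-\varepsilon_{j-1})z^*$. This is trivial for $j=0$. For $j\ge1$ it holds because stage $j-1$ ended at some time $s\le t$ with $z^*\le U_s\le(1+\varepsilon_{j-1})L_s$.

Every $I\in S_{i+1}$ has $z'(I)\ge\hat z_t(I)>L_t$, and so

$$z^*-z(I)\le\varepsilon_{j-1}z^*+\bigl(\min\{z^*,z'(I)\}-z(I)\bigr).$$

The term in parentheses is nonnegative for every candidate. By (3), its average over $S_{i+1}$ is at most twice its average over $S_i$. Batch $i+1$ has $2M$ draws, so the first part of Lemma 2 bounds its expected charge by

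$$2M\varepsilon_{j-1}z^*\,\mathbb P(\mathcal E)+4Bz^*.\tag{4}$$

Suppose $j<2h$. By (3), on $\mathcal E$ more than half of the candidates in $S_i$ satisfy $z'(I)>(1+\varepsilon_j)\max_lz(I^l)$. The second part of Lemma 2 and Markov's inequality give $\mathbb P(\mathcal E)\le6B/(\varepsilon_jM)$. Since $\varepsilon_{j-1}=2\varepsilon_j$, the first term of (4) is at most $24Bz^*$.

If $j=2h$, that term is at most $z^*$, because $\varepsilon_{2h-1}\le1/(2n^2)$ and $\mathcal E$ requires $2M\le2n^2$. In both cases the expected charge is at most $28Bz^*$.

By Lemma 3, it suffices to sum over $2hq$ pairs of an epoch number and a batch index. Since $t_0\le94kh^2/\delta^2$,

$$\mathbb E[R^{\pi_\delta}]\le(t_0+2+56hqB)z^*\le2700\,\delta^{-2}kh^3Bz^*.\qquad∎$$

**REMARK 2.** The policy does not need to know $m$, $z^*$ or the horizon. By enumerating candidates, it can be run with $n^{O(k)}$ operations per period. Taking $\delta=1/h$ gives time-stability $(1+o(1))m$ at the price of two more logarithmic factors in the regret. The regret bound remains $n^{1+o(1)}z^*$ whenever $k=o(\log n/\log\log n)$. ∎

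## 4. Lower Bounds for Policy Performance

We use two standard devices. A *protected link* of cost $c$ consists of three two-arc routes between the same endpoints, each of total cost $c$ and each through its own new node. It survives any two removals.

To *pad* a network built for a budget $k_0\le k$, add $k-k_0$ zero-cost two-arc routes from source to destination, through new nodes. An action that leaves one of them open has true and predicted value zero. An action that closes all of them removes at most $k_0$ arcs of the original network. Thus padding preserves the optimal value.

In the examples below, some arcs are *hidden*. All other arcs, including the padding, are initially known with their exact costs. Each lower bound accrues within the first $m$ periods.

**LEMMA 5.** *Let $G^+$ have $p\ge1$ hidden arcs, and suppose that every response in $G^+$ uses at most one of them. Suppose also that $z^*(G^+)+1\le z^*(G^+-e)<\infty$ for every hidden arc $e$. Let the evader break ties by one common ranking of paths. Count the periods with regret at least $1$. Then:*

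1. *every deterministic policy has at least $p-1$ such periods on some $G^+-e$;*
2. *every randomized policy has at least $(p-1)/2$ such periods in expectation on some $G^+-e$.*

*Proof.* Run a deterministic policy on $G^+$. Order the hidden arcs by first use, placing unused ones last. If $e$ is in position $l$, it is not used in the first $l-1$ periods. By A3, the run on $G^+-e$ is identical during those periods, so their costs are at most $z^*(G^+)$. Taking $l=p$ gives the first claim. Averaging over $e$ and over the policy's randomness gives the second. ∎

### 4.1. Lower Bounds for Regret

The first bound shows that Theorem 1 is optimal up to logarithmic factors for fixed $k$.

**PROPOSITION 2.** *For $n\ge k+4$, every randomized policy has expected regret at least $(n-k-3)z^*/8$ on some instance with $n$ nodes and $z^*=2$.*

*Proof.* Let $r:=\lfloor(n-k)/2\rfloor$. Take a zero-cost path $x_0,\dots,x_r$ from source to destination, and an arc $(x_0,x_r)$ of cost $2$. For $1\le i\le r$, add a node $y_i$, an arc $(x_{i-1},y_i)$ of cost $0$, and a hidden arc $(y_i,x_i)$ of cost $1$. Pad with $k_0=1$, and add an isolated node if needed.

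The optimal value is $1$, so each response uses at most one hidden arc. Deleting any hidden arc raises the optimal value to $2$. Lemma 5 gives expected regret at least $(r-1)/2\ge(n-k-3)/4$. ∎

Next, we show that no choice of tie-breaking gives the guarantee of Theorem 1 within $\Lambda$.

**PROPOSITION 3.** *For all $k,r\ge2$ there is an instance with $n=8r+k-1$, $m=r^2+O(r+k)$ and $z^*>0$ on which $R^\lambda\ge r^2z^*/4$ for every $\lambda\in\Lambda$, and hence for every mixture of such policies.*

*Proof.* Let $\eta:=1/(4r)$. Take nodes $x_0,\dots,x_r$ and $y_0,\dots,y_r$, with $x_r$ and $y_r$ identified. The source is $x_0$ and the destination is $y_0$. For $1\le i,j\le r$, include:

- zero-cost arcs $e_i=(x_{i-1},x_i)$ and $f_j=(y_j,y_{j-1})$;
- protected links from $x_0$ to $x_i$ of cost $2+\eta i$, and from $y_j$ to $y_0$ of cost $2+\eta j$;
- hidden arcs $a_{ij}=(x_{i-1},y_{j-1})$ of cost $3-\eta(i+j)$, except for $(i,j)=(1,1)$.

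Pad with $k_0=2$. It suffices to consider the at most two removals outside the padding. Unless they have the form $\{e_i,f_j\}$, the true and predicted values are at most $9/4$.

After removing $\{e_i,f_j\}$, the best path without a hidden arc costs $4+\eta(i+j)\le9/2$. The best path through $a_{i'j'}$ costs $3-\eta(i'+j')$ if $i'\le i$ and $j'\le j$. Otherwise it needs a link and costs more than $9/2$. Hence $z^*=4+2\eta$, attained at $(1,1)$. Any other pair $(i,j)$ has value below $3$, and its response reveals exactly one hidden arc, namely $a_{ij}$.

We claim that greedy steps try the pairs in nonincreasing order of $i+j$. Suppose this has held so far. Each tried pair has prediction below $3$. For an untried pair $(i,j)$, no tried pair has $i'\le i$ and $j'\le j$, since its sum would be smaller. The prediction for $(i,j)$ is thus still $4+\eta(i+j)$, which proves the claim.

Consequently $(1,1)$ is tried last. Including period $0$, there are $r^2$ periods with regret at least $z^*/4$. ∎

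### 4.2. Lower Bound for Time-Stability

Propositions 1 and 2 of Borrero et al. (2016) give sparse networks on which greedy policies need $\Omega(m)$ periods. The next result holds on dense networks and for all policies.

**PROPOSITION 4.** *For all $k,r\ge2$ there is a family of instances with $n=2r+k+9$ and $m=r^2+4r+2k+11$ on which the worst-case time-stability of every deterministic policy is at least $r^2-1$. For every randomized policy, the worst-case expected time-stability is at least $(r^2-1)/2$.*

*Proof.* Take disjoint zero-cost paths $x_0,\dots,x_r$ and $y_0,\dots,y_r$, with arcs $e_i=(x_{i-1},x_i)$ and $f_j=(y_{j-1},y_j)$. The source is $x_0$ and the destination is $y_r$. For $1\le i,j\le r$, add:

- arcs $(x_{i-1},y_0)$ of cost $r-i$;
- arcs $(x_r,y_j)$ of cost $j$;
- hidden arcs $a_{ij}=(y_{j-1},x_i)$ of cost $r+i-j$.

Replace $(x_0,y_0)$ and $(x_r,y_r)$ by protected links of the same costs. Add a protected link of cost $2r+1$ from $x_0$ to $y_r$. Pad with $k_0=2$, and call the result $G^+$.

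Apart from the direct routes, a path can move from the $x$-nodes to the $y$-nodes only by entering $y_0$ or leaving $x_r$. It therefore does so at most twice, and uses at most one hidden arc.

If no $e_i$ is removed, or no $f_j$ is removed, a path of cost at most $r$ remains. Now suppose that the padding is closed and $\{e_i,f_j\}$ is removed. A path that avoids the direct link must proceed as follows:

1. It moves from some $x_{i'-1}$ with $i'\le i$ to $y_0$.
2. It takes a hidden arc $a_{i''j'}$ with $j'\le j$.
3. Since it cannot revisit $y_0$, it continues to $x_r$, which forces $i''\ge i$.
4. It moves to some $y_{j''}$ and continues to $y_r$, which forces $j''\ge j$.

Its cost is $2r+(i''-i')+(j''-j')$. The minimum is $2r$, and it is attained only through $a_{ij}$. Hence $z^*(G^+)=2r$ and $z^*(G^+-a_{ij})=2r+1$ for all $i,j$. Lemma 5 with $p=r^2$ completes the proof. ∎

For fixed $k\ge2$, the bound $\tau^\lambda\le m$ is thus asymptotically exact among deterministic policies. The time-stability bound of Theorem 1 is within a factor $2(1+\delta)+o(1)$ of the best possible among randomized policies.

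## 5. Concluding Remarks

For every fixed $k\ge2$, the minimax expected time-stability over networks with $n$ nodes is $\Theta(n^2)$, whereas the minimax expected regret, in units of $z^*$, is $n$ up to logarithmic factors. Finding an optimal action may require seeing a constant fraction of a dense network, but the total loss along the way can be far smaller. Algorithm 1 attains both rates at once, while greedy policies attain only the first.

Two questions remain open. We do not know whether a deterministic policy can achieve near-linear regret. We also do not know whether the exponential dependence on $k$ in Theorem 1 is necessary.

## Appendix A: Basic properties of separated families

**Proof of Lemma 1.** Let $H:=\bigcup_aQ_a$. No arc of $H$ leaves $v$, and the family has at most $n$ members. We use induction on $k$.

If $k=0$, two distinct members would satisfy both $\ell(Q_b)\ge\ell(Q_a)+g_a$ and $\ell(Q_a)\ge\ell(Q_b)+g_b$. So there is at most one member, and the bound holds with $\beta_0=1$.

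Let $k\ge1$. For a node $w$ of $Q_a$, write $Q_a[w]$ for the part of $Q_a$ from $w$ to $v$. Prepending the part before $w$ in Definition 1 shows that, for $w\ne v$,

$$\text{every $w$–$v$ walk in $H$ avoiding $F_a\cup\{e_a\}$ costs at least }\ell(Q_a[w])+g_a.\tag{5}$$

For a set $R$ of members, obtain $H_R$ from $H$ by removing $F_a\cup\{e_a\}$ for all $a\in R$. Let $d_R(w)$ be the distance from $w$ to $v$ in $H_R$. For any member $b$, let $w_b$ be the head of the last removed arc on $Q_b$, or $o$ if there is none. Define

$$y_b:=\ell(Q_b[w_b])+g_b,\qquad s_b(R):=y_b-d_R(w_b).$$

Here $w_b$ and $y_b$ also depend on $R$. Since $Q_b[w_b]$ lies in $H_R$, we have $g_b\le s_b(R)\le D$. Moreover,

$$R\subseteq R'\quad\Longrightarrow\quad s_b(R)\ge s_b(R').\tag{6}$$

Indeed, in $H_R$ one can follow $Q_b$ from the node $w_b$ defined by $R$ to the one defined by $R'$, and then follow a shortest path of $H_{R'}$.

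Call an element of $F_b$ *accessible* if it lies on a $w_b$–$v$ walk in $H_R$ of cost less than $y_b$. Call $b$ *saturated for $R$* if $F_b$ has $k$ accessible elements. In that case every element of $F_b$ is accessible, $b\notin R$, and $w_b\ne v$.

**Claim 1.** *For $\sigma>0$, the members $b$ that are not saturated for $R$ and have $s_b(R)\le\sigma$ have total gap at most $(k+1)(|R|+1)\beta_{k-1}\sigma$.*

Group these members by the last removed arc on their path, with one further group for paths that contain no removed arc. There are at most $(k+1)(|R|+1)$ groups. It suffices to bound the total gap of each by $\beta_{k-1}\sigma$.

The members of a group share a node $w=w_b$. If $w=v$, they share their last arc. The group then has one member, and $g_b=s_b(R)\le\sigma$.

If $w\ne v$, let $F'_b$ be the set of accessible elements of $F_b$, so $|F_b'|\le k-1$. The family $(Q_b[w],F'_b,g_b)$, with $b$ ranging over the group, is $(k-1)$-separated. To see this, note that its paths lie in $H_R$. A $w$–$v$ walk in $H_R$ of cost below $y_b$ that avoids $F'_b\cup\{e_b\}$ would avoid all of $F_b$, by the definition of accessibility. This contradicts (5).

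On the union of these paths, replace each cost $c_{xx'}$ by $c_{xx'}+d_R(x')-d_R(x)\ge0$. This subtracts $d_R(w)$ from the cost of every $w$–$v$ walk, and so preserves separation. The new cost of $Q_b[w]$ plus $g_b$ equals $s_b(R)\le\sigma$. The induction hypothesis now proves Claim 1.

**Claim 2.** *Let $b_1,\dots,b_p$ be any sequence of members, and let $R^l:=\{b_{l'}:l'\ne l\}$. The sum of $s_{b_l}(R^l)$, over the indices $l$ for which $b_l$ is saturated for $R^l$, is at most $D$.*

A member counted in this sum occurs only once in the sequence. Evaluate its quantities $w_b$, $y_b$ and $s_b$ with respect to its own set $R^l$. Let $a\ne b$ be two counted members with $y_a\le y_b$.

We first show that $Q_b$ avoids $F_a$. Suppose it contains $f\in F_a$, and let $u$ be the tail of $f$. Since $f$ is accessible for $a$, some $u$–$v$ walk in $H$ avoids $F_b\cup\{e_b\}$ and costs less than $y_a$. By (5), $\ell(Q_b[u])+g_b<y_a$. On the other hand, $f$ is among the arcs removed in defining $w_b$, so $u$ precedes $w_b$ on $Q_b$. Hence $y_b\le\ell(Q_b[u])+g_b<y_a$, a contradiction.

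Now follow $Q_b$ from $o$ to $w_b\ne v$, and continue along a shortest path in the graph used to define $s_b$. This walk avoids $F_a\cup\{e_a\}$ and costs $\ell(Q_b)+g_b-s_b$. By Definition 1,

$$\ell(Q_b)+g_b-s_b\ge\ell(Q_a)+g_a.$$

The intervals $[\ell(Q_b)+g_b-s_b,\ \ell(Q_b)+g_b)$ of the counted members are therefore pairwise disjoint. They lie in $[0,D]$ and have lengths $s_b$, which proves Claim 2.

**Combining the claims.** We may assume that the family is nonempty. Let

$$\bar g:=\sum_ag_a,\qquad x:=(k+1)\beta_{k-1}D/\bar g.$$

Draw members $b,b_1,b_2,\dots$ independently, choosing $a$ with probability $p_a:=g_a/\bar g$. For $0\le i\le h$, let $R_i:=\{b_1,\dots,b_{2^i-1}\}$. At least one of the following events occurs.

*(i) $b$ is not saturated for $R_0=\emptyset$.* By Claim 1 with $\sigma=D$, this has probability at most $x$.

*(ii) $b$ is saturated for $R_h$.* This requires $b\notin R_h$. Since $p(1-p)^j\le1/(j+1)$ for $p\in[0,1]$, its probability is at most

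$$\sum_ap_a(1-p_a)^{2^h-1}\le n/2^h\le1/2.$$

*(iii) For some $i<h$, $b$ is saturated for $R_i$ but not for $R_{i+1}$.* Fix $i$ and put $\sigma:=D/(2^i\sqrt{2x})$. Apply Claim 2 to the $2^i$ draws $b,b_1,\dots,b_{2^i-1}$. By symmetry,

$$\mathbb E\bigl[s_b(R_i)\,\mathbf 1\{b\text{ is saturated for }R_i\}\bigr]\le D/2^i.$$

So the case $s_b(R_i)>\sigma$ has probability at most $\sqrt{2x}$. In the other case, (6) gives $s_b(R_{i+1})\le\sigma$. Since $b$ is independent of $R_{i+1}$, Claim 1 bounds the probability of that case by $2^{i+1}x\sigma/D=\sqrt{2x}$.

Adding these bounds gives

$$1\le x+\tfrac12+2h\sqrt{2x}.$$

If $x<1/(64h^2)$, the right-hand side is less than $1/64+1/2+\sqrt2/4<1$. Hence $x\ge1/(64h^2)$, that is,

$$\bar g\le64h^2(k+1)\beta_{k-1}D=\beta_kD.\qquad∎$$

## Appendix B: Additional proofs

**Proof of Lemma 4.** We show that each of the two ways of reaching Step 4 has probability at most $1/n^2$.

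*Collisions.* Consider a probe in period $t$. Membership of $I$ in $S_i$ depends only on $I\cap A_s$, where $s\le t$ is the start of the batch, and $A_s\subseteq A_t$. Condition on the past and on $I_t=I\cap A_t$. Then $P_t$ is determined, while $I\setminus I_t$ is a uniformly random subset of $\Omega\setminus A_t$ of size $k-|I_t|$. The conditional probability of a collision is therefore at most

$$\frac{k\,|P_t\setminus A_t|}{|\Omega\setminus A_t|}\le\frac{|P_t\setminus A_t|}{n^4}.$$

On every run, the sets $P_t\setminus A_t$ are disjoint subsets of $A$. Summing over $t$ and taking expectations bounds the probability of any collision by $m/n^4\le1/n^2$.

*The test $W_t+1>\delta X_t$.* Call a probe *wasted* if it is uninformative and does not end its epoch. We first show that, given the past, a probe is wasted with probability at most $\rho:=\delta/4$.

Let $Z$ be the set of $I\in S_0$ for which fewer than $\rho|S_0|$ candidates $I'\in S_0$ satisfy $\hat z_t(I')\le\hat z_t(I)$. Considering a member of $Z$ with the largest prediction shows that $|Z|<\rho|S_0|$.

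The epoch has not ended, so fewer than $\rho|S_0|$ members of $S_0$ are dead. Dead candidates have smaller predictions than live ones, so all dead members of $S_0$ belong to $Z$. In particular, $S_0\setminus Z\subseteq S_i\subseteq S_0$. The sampled candidate therefore lies outside $Z$ with probability at least $1-\rho$.

If $I\notin Z$ and the probe is uninformative, then (2) gives $L_{t+1}\ge\hat z_t(I)$. At least $\rho|S_0|$ members of $S_0$ are then dead, and the epoch ends. This proves the bound $\rho$.

Let $Y_p$ count the wasted probes among the first $p$. Each probe multiplies $2^{Y_p-\delta(p-Y_p)}$ by $2$ if it is wasted, and by $2^{-\delta}\le1-\delta/2$ otherwise. The conditional expectation of this factor is at most $2\rho+1-\delta/2=1$. Stopped when Step 2 ends, this quantity is thus a nonnegative supermartingale with initial value $1$.

On entering Step 2, all $t_0$ past periods are informative. Since at most $q$ probes end an epoch, after $p$ probes we have

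$$W_t\le Y_p+q,\qquad X_t\ge t_0+p-Y_p-q.$$

Hence $W_t+1>\delta X_t$ implies

$$Y_p-\delta(p-Y_p)>\delta t_0-2q-1\ge2h.$$

By the maximal inequality for nonnegative supermartingales, the probability that this ever happens is at most $2^{-2h}\le1/n^2$. ∎
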